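# Polylogarithmic Best-case Sample Complexity for a Class of Non-Lipschitz Continuous-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang and Lin estimate $\theta$ in $y^{(m)}=\theta^\top\phi(y,\dots,y^{(m-1)})$, with $\phi$ Hölder of exponent $\alpha$, from $n$ noisy samples on a fixed interval. Their error bound is $O(n^{-\alpha/(2m+3)})$. We determine how far it can be improved on the most favorable systems. Let $\alpha<1$, $\nu=2m-1+2/(1-\alpha)$ and $\nu_*=\max(\nu,2m+3)$. Under their assumptions and Gaussian noise, every estimator on every system has error at least $\exp(-C(\theta)n^{1/\nu_*})$ for almost every $\theta$, with probability tending to one. For $m\ge2$ we construct autonomous, uniquely solvable systems that attain this order on a cube of parameters, under independent noise of bounded variance. The exponent matches up to a constant if the system may depend on $n$, and up to a factor $\log^2 n$ for a single system. We also treat a scalar-parameter, two-input plant built from any nonlinearity of exact Hölder order $\alpha$. With no extra smoothness imposed on its output, its optimal error under Gaussian noise is $\exp(-\Theta(n^{1/\nu}))$, for open-loop and feedback inputs alike.

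## 1. Introduction

Several common constitutive laws are not Lipschitz. Flow through an orifice grows like the square root of the pressure drop, and a nonlinear viscous damper exerts a force proportional to $\operatorname{sign}(v)|v|^\alpha$ with $\alpha<1$. Each law has a coefficient that enters linearly and must be inferred from noisy samples. Kuang and Lin (2024) allow such Hölder features in a differential equation of order $m$. Under a smoothness assumption on the output and a rank condition, they bound the mean error by $O(n^{-\alpha/(2m+3)})$.

One might expect that a better method could at most reach the parametric rate $n^{-1/2}$. Under Gaussian noise this is so for Lipschitz features, and for uniquely solvable autonomous systems of order one. We show that for every $m\geq2$ and $\alpha<1$ it fails by a wide margin. There are systems that meet the same assumptions and whose parameter can be found to accuracy $\epsilon$ from a number of samples polynomial in $\log(1/\epsilon)$. We find the optimal degree of this polynomial. These are best-case results, and they do not assert that every system admits such a rate.

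## 2. Problem statement

We normalize the horizon to $[0,1]$. The state is $\xi=(y,\dot y,\dots,y^{(m-1)})$, the parameter is $\theta\in\mathbb R^p$, and

$$y^{(m)}(t)=\theta^\top\phi(\xi(t),r(t)),\qquad \xi(0)=\xi_0. \tag{1}$$

The continuous map $\phi$ and the initial state $\xi_0$ are known. The input $r$ takes values in a compact set. A system without input is called *autonomous*. The data are

$$z_i=y(i/n)+w_i,\qquad i=1,\dots,n.$$

**Assumption 1.** $\|\phi(x,r)-\phi(x',r)\|\le C_\phi\|x-x'\|^\alpha$ for all $x,x',r$.

**Assumption 2.** $y^{(m+1)}$ exists on $[0,1]$ and is Riemann integrable, hence bounded.

**Assumption 3.** The $w_i$ are independent, with mean zero and variance at most $\sigma^2$.

The first two assumptions are those of Kuang and Lin, whose constants involve $\sup|y^{(m+1)}|$. By *Gaussian noise* we mean the special case $w_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, of the third.

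**Definition 4.** An *experiment* specifies an input and a solution of (1) such that, for $t\le i/n$,

- $r(t)$ is a Borel function of $(t,z_1,\dots,z_{i-1})$;
- $y(t)$ is a Borel function of $(t,\theta,z_1,\dots,z_{i-1})$.

It is *open-loop* if $r$ does not depend on the data. An *estimator* is a Borel function of $(z_1,\dots,z_n)$.

Solutions of (1) need not be unique, and our results hold for every such choice of solution. For a fixed autonomous system, the choice $y(t,\theta)$ depends on neither $n$ nor the data.

**Problem 5.** Find the fastest rate at which $\theta$ can be estimated, on a set of parameters of positive measure, when the system or its input is chosen as favorably as the assumptions allow.

Positive measure is needed because a constant estimator is exact at one point.

## 3. Related work

### 3.1 Regular estimation theory does *not* settle Problem 5

For smooth systems, smoothing-based estimators attain $n^{-1/2}$ (Gugushvili and Klaassen, 2012; Dattner and Klaassen, 2015). Kuang and Lin (2025a,b) refine their estimator for smooth or Lipschitz features and obtain polynomial rates. Input design for smooth models, as in Wagenmaker et al. (2023), improves the constant in a parametric rate.

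### 3.2 Worst-case bounds do *not* settle Problem 5

Zhu and Mirzaei (2020), Schötz and Siebel (2024), and Pan and Bölcskei (2026) study covering numbers and recovery bounds for classes of unknown vector fields. Such results describe the hardest members of a class. Problem 5 needs a lower bound that holds for every member.

### 3.3 Modulation theory does *not* settle Problem 5

Exponentially small errors are classical when the map from parameter to waveform can be designed freely and the horizon grows. One quantizes the parameter and applies a channel code; see Merhav (2012) and the references there. Chen and Wornell (1998) use chaotic maps as encoders. In (1) the horizon is fixed, and the parameter acts only by multiplying a known vector field.

The closest precedent for our lower bound is the entropy bound on the capacity of smooth signals (Ibragimov and Hasminskii, 1978; Yang and Barron, 1999). Without feedback, the bound with exponent $1/(2m+3)$ is essentially that argument. The passage to almost every $\theta$ is in the spirit of Barron and Hengartner (1998). We know of no earlier result that gives the exponent $1/\nu$ for (1), or that attains either exponent with a system of this form.

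## 4. A coding-based approach

Put $u=y^{(m-1)}$. In time $h$, the equation $\dot u=|u|^\alpha$ carries an arbitrarily small positive value to a value of order $h^{1/(1-\alpha)}$. A differentiation filter on a window of length $h$ measures a constant $u$ to accuracy $(nh^{2m-1})^{-1/2}$. These two sizes agree when $h\asymp n^{-1/\nu}$.

We therefore divide the horizon into about $1/h$ slots. In each slot the system does four things:

1. It computes one bit of a code word for $\theta$, at negligible amplitude.
2. It amplifies that bit.
3. It holds $u$ constant while the filter reads it.
4. It retraces its steps, so that the next slot starts afresh.

Decoding then gives about $1/h$ digits of $\theta$. Assumption 2 limits the amplitude to order $h^2$, which replaces $\nu$ by $\nu_*$.

### 4.1 Contributions

**A lower bound for every system, including feedback experiments.** We show that a Hölder system can be tracked causally with a bounded number of bits per slot. The differential coding follows Kolmogorov and Tikhomirov (1959) and Liberzon and Mitra (2018).

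**Systems and inputs that attain the bound.** The bit is computed by a polynomial device from ensemble control (Li and Khaneja, 2009). Mirrored blocks that accumulate at a point come from the complexity theory of differential equations (Ko, 1983; Kawamura, 2010). To work with a prescribed nonlinearity we use dither (Zames and Shneydor, 1976). Our contribution is to combine these within the constraints of (1), with no loss in the order of the exponent.

## 5. Preliminaries

Norms are Euclidean. Constants $c,C>0$ may change from line to line and never depend on $n$. For $0<\alpha<1$,

$$\nu=2m-1+\frac{2}{1-\alpha},\qquad \nu_*=\max(\nu,\,2m+3).$$

Thus $\nu_*=2m+3$ exactly when $\alpha\le1/2$.

For a smooth field $F$ on $\mathbb R$ with bounded derivative, $e^{tF}$ denotes its flow. A *program* is a finite list $(F_1,\dots,F_J)$ of such fields, acting by $u\mapsto e^{\theta F_J}\cdots e^{\theta F_1}u$. The reversed program $(-F_J,\dots,-F_1)$ undoes it for every $\theta$.

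## 6. Solution to Problem 5

### 6.1 Lower bounds

**Theorem 6.** Let Assumption 1 hold with $\alpha<1$, let the noise be Gaussian, and let $S\subset\{\|\theta\|\le M\}$ be Borel. For every $n$, experiment, estimator and $\epsilon>0$,

$$\int_S\mathbb P_\theta\big(\|\hat\theta-\theta\|\le\epsilon\big)^2\,d\theta\le\epsilon^p\exp(Cn^{1/\nu}). \tag{2}$$

If also $|y^{(m+1)}|\le M$ for all $\theta\in S$ and all data, then $\nu$ can be replaced by $\nu_*$. The constant depends only on $m,p,\alpha,\sigma,M,C_\phi,\xi_0$ and $\max_r\|\phi(\xi_0,r)\|$.

When $|S|>0$, choose $\epsilon$ to make the right side of (2) equal to $|S|/4$. This gives

$$\sup_{\theta\in S}\mathbb E\|\hat\theta-\theta\|\ge\exp(-C'n^{1/\nu}),$$

with $\nu_*$ in the second case. The guarantee of Kuang and Lin is pointwise in $\theta$, so we also give a pointwise converse.

**Corollary 7.** Fix an autonomous system that satisfies Assumption 1 with $\alpha<1$, and Assumption 2 for all $\theta$ in a Borel set $\Theta_0$. Let the noise be Gaussian. For every sequence of estimators and almost every $\theta\in\Theta_0$, there is $a<\infty$ such that

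$$\mathbb P_\theta\big(\|\hat\theta_n-\theta\|\le\exp(-a\,n^{1/\nu_*})\big)\to0.$$

If $\alpha\le1/2$, this holds for every $a>0$.

In two cases the usual barrier remains. The first is classical.

**Proposition 8.** Let the noise be Gaussian and let Assumption 1 hold. Suppose that $\alpha=1$, or that the system is autonomous with $m=1$ and has a unique solution for every $\theta$. Then the left side of (2) is at most $C\sqrt n\,\epsilon$. Hence the error can be $o_{\mathbb P}(n^{-1/2})$ only on a null set of parameters.

These three results are proved in Appendix A.

### 6.2 Autonomous systems that attain the bound

Write $R_n=\sup_{\theta\in[1,2]^p}\mathbb E\|\hat\theta_n-\theta\|$.

**Theorem 9.** Let $m\ge2$, $p\ge1$, $0<\alpha<1$ and $\xi_0=(0,1,0,\dots,0)$. There are autonomous feature maps and estimators such that, under Assumption 3:

(a) For each $n$, some $\phi_n\in C^\infty$ gives $R_n\le C\exp(-c\,n^{1/\nu_*})$.

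(b) A single map $\phi$ gives $R_n\le C\exp(-c\,n^{1/\nu_*}/\log^2n)$ for all $n\ge2$. Given any positive sequence $a_n\to0$, this map can be chosen so that also $R_n=o(\exp(-a_nn^{1/\nu_*}))$ along a subsequence.

Each map is bounded by $C$ and satisfies Assumption 1 with $C_\phi\le C$. For every $\theta\in\mathbb R^p$, its initial value problem has exactly one solution. That solution satisfies Assumption 2 with $|y^{(m+1)}|\le C(1+\|\theta\|^2)$, and $\int_0^1\phi\phi^\top dt$ is positive definite along it. The constants depend only on $m,p,\alpha,\sigma$.

Part (a) matches Theorem 6. Part (b) shows that the power of $n$ in Corollary 7 is optimal. For $\alpha\le1/2$ it shows more: the corollary holds for every constant $a>0$, and fails for every sequence $a_n\to0$. The proof is in Appendices B and C.

### 6.3 Input design for a prescribed nonlinearity

The maps in Theorem 9 are built for the purpose. If inputs are available, the nonlinearity can be given in advance. Say that $f:\mathbb R\to\mathbb R$ has *exact order* $\alpha$ if it is $\alpha$-Hölder and, for some $c_0>0$ and all small $\delta$,

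$$\max\{|f(x)-f(x')|:\ x,x'\in[-\tfrac12,\tfrac12],\ |x-x'|\le\delta\}\ge c_0\delta^\alpha. \tag{3}$$

**Theorem 10.** Let $m\ge1$ and $0<\alpha<1$, and let $f$ have exact order $\alpha$. Consider

$$y^{(m)}=\theta\,r_2\,f\big(y^{(m-1)}-r_1\big),\qquad \xi_0=0,\quad |r_1|,|r_2|\le1,\quad\theta\in[1,2]. \tag{4}$$

For each $n$ there are an open-loop input and an estimator such that, for every solution and under Assumption 3,

$$R_n\le C\exp(-c\,n^{1/\nu}).$$

Under Gaussian noise, every experiment, with or without feedback, and every estimator have $R_n\ge\exp(-Cn^{1/\nu})$.

Assumption 2 is not imposed here. The lower bound is a case of Theorem 6, and the upper bound is proved in Appendices B and D.

## 7. Theoretical example

Take $m=2$ and $f(v)=\operatorname{sign}(v)|v|^{1/2}$. Then (4) describes a body of mass $1/\theta$, coupled by a square-root damper to a belt that moves at speed $r_1$. The damper is active, since its gain $r_2$ may take either sign. The position is sampled for one unit of time with Gaussian noise.

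Here $\nu=7$. With the best input, the number of samples needed to find the mass to accuracy $\epsilon$ is of exact order $\log^7(1/\epsilon)$. The same is true for the nowhere differentiable function $f(v)=\sum_{k\ge0}2^{-k/2}\cos(2^k\pi v)$. If $f$ is Lipschitz, Proposition 8 shows that order $\epsilon^{-2}$ samples are necessary.

For the autonomous system of Theorem 9(b) with $m=2$ and $\alpha=1/2$, the bound of Kuang and Lin is $O(n^{-1/14})$, while an error of $C\exp(-c\,n^{1/7}/\log^2n)$ is attained. Their design uses about $n^{1/7}$ disjoint windows. By Theorem 6, no system in this class reveals more than a bounded number of digits of $\theta$ per window on average, outside a small set of parameters.

## 8. Conclusion

For $m\ge2$ and $\alpha<1$, the best sample complexity compatible with the assumptions of Kuang and Lin is $(\log(1/\epsilon))^{\nu_*+o(1)}$ under Gaussian noise. For the plant (4) it is of exact order $(\log(1/\epsilon))^{\nu}$, and feedback can change only the constant.

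We have not determined the optimal logarithmic factor for a single autonomous system. The constructions establish a limit and are not meant as practical designs. They rely on the model being exact at very small amplitudes, with no process noise, and the decoder searches exponentially many code words.

## Appendix A. Proof of the lower bounds

### A.1 Counting predictors

A *predictor* is a list $\mu=(\mu_1,\dots,\mu_n)$ of Borel functions $\mu_i(z_1,\dots,z_{i-1})$.

**Lemma 11.** Let the noise be Gaussian and let $\mathcal E$ be a finite set of predictors. Suppose there are Borel functions $\bar y_i(\theta,z_1,\dots,z_{i-1})$ such that, for each $\theta\in S$ and $z\in\mathbb R^n$:

- $|\bar y_i-y(i/n)|\le\eta$ for all $i$;
- some $\mu\in\mathcal E$, which may depend on $(\theta,z)$, has $\mu_i=\bar y_i$ for all $i$.

Then the left side of (2) is at most $(2\epsilon)^p|\mathcal E|\exp(n\eta^2/\sigma^2)$.

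*Proof.* Let $g$ be the $\mathcal N(0,\sigma^2)$ density, and put

$$p_\theta=\prod_i g(z_i-y(i/n)),\qquad \bar p_\theta=\prod_i g(z_i-\bar y_i),\qquad q_\mu=\prod_i g(z_i-\mu_i).$$

By causality these are probability densities, and $p_\theta$ is the density of the data. The second hypothesis gives $\bar p_\theta\le\sum_\mu q_\mu$.

We have $\int g(x-a)^2/g(x-b)\,dx=e^{(a-b)^2/\sigma^2}$. Integrating in the order $z_n,\dots,z_1$ therefore gives $\int p_\theta^2/\bar p_\theta\le e^{n\eta^2/\sigma^2}$. By Cauchy–Schwarz,

$$\mathbb P_\theta(\|\hat\theta-\theta\|\le\epsilon)^2\le e^{n\eta^2/\sigma^2}\sum_{\mu\in\mathcal E}\int\mathbf 1_{\|\hat\theta(z)-\theta\|\le\epsilon}\,q_\mu(z)\,dz.$$

Integrate over $\theta$. For each $z$, the indicator has $\theta$-integral at most $(2\epsilon)^p$. ∎

### A.2 Tracking a trajectory

**Lemma 12.** In the setting of Theorem 6, let $K\ge1$ be an integer, $h=1/K$ and $s=m-1+1/(1-\alpha)$. The hypotheses of Lemma 11 hold with $\eta=Ch^s$ and $|\mathcal E|\le e^{CK}$. If $|y^{(m+1)}|\le M$, they also hold with $s=m+1$.

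*Proof.* By linear growth, $\xi$ and $\phi(\xi,r)$ are uniformly bounded along all solutions with $\|\theta\|\le M$. Round $\theta$ to $\bar\theta\in h^{s-m}\mathbb Z^p$. Round $\xi(kh)$ to a point $q_k$ of the lattice $\Lambda=\prod_{d=0}^{m-1}h^{s-d}\mathbb Z$.

On $[kh,(k+1)h]$, let $Y_0$ be the polynomial of degree less than $m$ with initial state $q_k$. Define Picard iterates, all with initial state $q_k$, by

$$Y_{l+1}^{(m)}=\bar\theta^\top\phi(Y_l,\dots,Y_l^{(m-1)},r).$$

Put $E_l=\max_{0\le d<m}h^{d-s}\sup|(Y_l-y)^{(d)}|$, with the supremum over this interval. The state of $Y_l$ is within $\sqrt m\,E_lh^{s-m+1}$ of $\xi$. Since $\alpha(s-m+1)=s-m$, Assumption 1 gives

$$|(Y_{l+1}-y)^{(m)}|\le C(1+E_l^\alpha)h^{s-m}\quad\text{a.e.}$$

The initial error in the $d$th derivative is at most $h^{s-d}$. Repeated integration and $\alpha<1$ now give

$$E_{l+1}\le C(1+E_l^\alpha)\le\tfrac12E_l+C'.$$

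As $E_0\le Ch^{-s}$, we get $E_l\le C$ at $l=\lceil s\log_2K\rceil$. Let $\bar y$ be this iterate on $(kh,(k+1)h]$, and set $\bar y_i=\bar y(i/n)$. Then $\bar y_i$ depends only on $\theta,z_1,\dots,z_{i-1}$ and is within $Ch^s$ of $y(i/n)$.

Round the terminal state of $\bar y$ on this interval to $\Lambda$. The result differs from $q_{k+1}$ by a bounded number of lattice steps. Hence $\bar y$ can be rebuilt causally from the input, from $\bar\theta$, and from $K-1$ offsets in a fixed finite set. Every choice of $\bar\theta$ and offsets defines a predictor, because the input is a causal function of the data. The number of choices is at most $CK^{p(s-m)}C^K\le e^{CK}$.

If $|y^{(m+1)}|\le M$, round $(y,\dots,y^{(m)})(kh)$ to $\prod_{d=0}^mh^{m+1-d}\mathbb Z$ instead. Let $\bar y$ be the corresponding Taylor polynomial of degree $m$. Its $d$th derivative has error at most $Ch^{m+1-d}$, so the offsets are again bounded. There are $O(K)$ choices for the rounded value of $y^{(m)}(0)$. ∎

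*Proof of Theorem 6.* Take $K=\lceil n^{1/(2s+1)}\rceil$, so that $nh^{2s}\le K$, and combine the two lemmas. The two values of $2s+1$ are $\nu$ and $2m+3$. ∎

### A.3 Proof of Corollary 7

The Borel sets $\{\theta\in\Theta_0:\|\theta\|\le M,\ |y^{(m+1)}|\le M\}$, $M\in\mathbb N$, cover $\Theta_0$. On each, apply Theorem 6 with $\epsilon=\exp(-2Cn^{1/\nu_*})$. The bounds are summable in $n$. Hence the squared probabilities are summable for almost every $\theta$.

Now let $\alpha\le1/2$ and fix $a>0$. We use the following case of the entropy theorem of Birman and Solomjak (1967). For $0<\eta\le\rho$, the set

$$\{v\in W_2^{m+1}[0,1]:\ v(0)=\dots=v^{(m)}(0)=0,\ \|v^{(m+1)}\|_{L^2}\le\rho\}$$

can be covered by $\exp(C_m(\rho/\eta)^{1/(m+1)})$ uniform-norm balls of radius $\eta$.

Since $L^2$ is separable, countably many bounded Borel sets $S$ cover $\Theta_0$, on each of which $y^{(m+1)}$ is within $\rho$ of a fixed function in $L^2$. On such a set, $y$ is the sum of a fixed function, a bounded multiple of $t^m$, and some $v$ as above.

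For large $n$, take $K=(\rho^2n)^{1/(2m+3)}$ and $\eta=\rho K^{-m-1}$, so that $n\eta^2=K$. Use the cover, together with a grid of spacing $\eta$ for the coefficient of $t^m$, as data-independent predictors. Lemma 11 bounds the left side of (2) by

$$\epsilon^p\exp\big(C_{m,\sigma}\,\rho^{2/(2m+3)}n^{1/(2m+3)}+O(\log n)\big).$$

Choose $\rho$ so that $C_{m,\sigma}\rho^{2/(2m+3)}<a/2$, and sum over $n$ as before. Finally let $a$ run through $1,\frac12,\frac13,\dots$. ∎

### A.4 Proof of Proposition 8

If $\alpha=1$, round $\theta$ to a grid of spacing $n^{-1/2}$. Predict with the solution for the rounded parameter and the same input. Grönwall's inequality gives $\eta\le Cn^{-1/2}$, so Lemma 11 gives the bound $C(\sqrt n\epsilon)^p$. The integral is also at most $|S|$, and the claim follows.

In the second case, write $\theta=\lambda\omega$ with $\|\omega\|=1$ and $0\le\lambda\le M$. By uniqueness, $y(t,\lambda\omega)=y(\lambda t/M,M\omega)$. This is Lipschitz in $\lambda$, uniformly in $t$ and $\omega$. Apply Lemma 11 on each ray to the scalar $\lambda$ and the estimator $\omega^\top\hat\theta$, with a grid of spacing $n^{-1/2}$. Then integrate in polar coordinates.

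For the last assertion, let the error be $o_{\mathbb P}(n^{-1/2})$ throughout $S$. Taking $\epsilon=\delta n^{-1/2}$ and $n\to\infty$ gives $|S|\le C\delta$ for every $\delta>0$. ∎

## Appendix B. Building blocks of the constructions

In this appendix $\vartheta\in[1,2]$ is one coordinate of $\theta$.

### B.1 The code

A bit of $\vartheta$ cannot be computed reliably near its jumps. We therefore stagger the jumps of different bits.

**Lemma 13.** There is $K_0\ge32$ such that, for each $K\ge K_0$, there are step functions $b_1,\dots,b_K:[1,2]\to\{\pm1\}$ and compact sets $G_k\subset[1,2]$ with these properties:

(i) $G_k$ contains no jump of $b_k$, and each $\vartheta$ lies outside at most one $G_k$.

(ii) If $|\vartheta-\vartheta'|\ge e^{-K/32}$, then $b_k(\vartheta)\ne b_k(\vartheta')$ for more than $K/4$ indices $k$.

*Proof.* Let $Q=\lceil e^{K/32}\rceil$, and let $\varsigma_{k,q}$ be independent uniform signs. Put

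$$b_k(\vartheta)=\varsigma_{k,\lfloor Q\vartheta+k/K\rfloor},\qquad G_k=\{\vartheta\in[1,2]:\operatorname{dist}(Q\vartheta+k/K,\mathbb Z)\ge1/(3K)\}.$$

Property (i) holds because the numbers $k/K$ are $1/K$ apart modulo one.

The word $(b_k(\vartheta))_k$ depends only on $\lfloor QK\vartheta\rfloor$, which takes $QK+1$ values. If $|\vartheta-\vartheta'|\ge1/Q$, the two words use different signs in every position. Their Hamming distance is then binomial with parameters $K$ and $1/2$. By Hoeffding's inequality and a union bound, (ii) fails with probability at most $(QK+1)^2e^{-K/8}$. This is less than one for large $K$. ∎

### B.2 Reading the code

Say that a system *displays* $\vartheta$ with *window* $\tau$ and *margin* $a$ if the following holds. There are known disjoint closed intervals $J_1,\dots,J_K\subset(0,1]$ of length $\tau$ and a known threshold $u_*$. For all $\theta\in[1,2]^p$, the derivative $y^{(m-1)}$ equals a constant $u_k$ on $J_k$, and

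$$b_k(\vartheta)(u_k-u_*)\ge a\quad\text{whenever }\vartheta\in G_k.$$

**Lemma 14.** Suppose $\vartheta$ is so displayed, $K\ge K_0$, $n\tau\ge m$ and $n\tau^{2m-1}a^2\ge C_m\sigma^2$, with $C_m$ large enough. Under Assumption 3, some estimator has $\mathbb E|\hat\vartheta-\vartheta|\le2e^{-K/128}$.

*Proof.* Let $d=m-1$ and $N=\lfloor n\tau/m\rfloor\ge n\tau/(2m)$. In $J_k$ take $m$ adjacent blocks of $N$ samples, with averages $\bar z_0,\dots,\bar z_d$. Put

$$\hat u_k=(n/N)^d\sum_{i=0}^d(-1)^{d-i}\binom di\bar z_i.$$

On $J_k$ the output is a polynomial of degree at most $d$. So $\hat u_k-u_k$ is a fixed linear combination of the noise in $J_k$, with variance at most $4^d\sigma^2n^{2d}/N^{2d+1}\le a^2/32$. The events $\{|\hat u_k-u_k|\ge a\}$ are therefore independent, and each has probability at most $1/32$.

Read bit $k$ as the sign of $\hat u_k-u_*$. A bit can be wrong only if its event occurs or $\vartheta\notin G_k$, and the latter happens for at most one $k$. Since $K/8-1\ge3K/32$, Hoeffding's inequality shows that more than $K/8$ bits are wrong with probability at most $e^{-K/128}$.

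Choose $\hat\vartheta\in[1,2]$ whose word is nearest to the word read. If at most $K/8$ bits are wrong, the words of $\hat\vartheta$ and $\vartheta$ differ in at most $K/4$ places. Then $|\hat\vartheta-\vartheta|<e^{-K/32}$. In all cases the error is at most one. ∎

### B.3 Computing a bit

**Lemma 15.** Let $H,L$ be smooth fields with bounded derivatives, with $H(0)=1$, $L(0)=0$ and $L'(0)=1$. Let $b:[1,2]\to\{\pm1\}$ be a step function with $D$ jumps, and let $G\subset[1,2]$ be a compact set containing none of them.

For every $\eta>0$ there is a program of $2D+1$ fields that maps $0$ to a point $v(\vartheta)$ with

$$b(\vartheta)v(\vartheta)\ge v_0>0\quad\text{on }G.$$

Each field is a multiple of $H$ or $L$ with coefficient at most $\eta$ in absolute value, and the first is a nonzero multiple of $H$.

*Proof.* Let $\vartheta_1,\dots,\vartheta_D$ be the jumps, and put

$$P(\zeta)=\pm\prod_{i=1}^D(\zeta-e^{\eta\vartheta_i})=\sum_{k=0}^Dc_k\zeta^k.$$

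Choose the sign so that $b(\vartheta)P(e^{\eta\vartheta})>0$ on $G$. Consider the program

$$(\delta c_DH,\ \eta L,\ \delta c_{D-1}H,\ \eta L,\ \dots,\ \eta L,\ \delta c_0H).$$

Its output from $0$ is smooth in $(\delta,\vartheta)$ and vanishes at $\delta=0$. To first order in $\delta$, each $H$ stage adds $\delta\vartheta c_k$ and each $L$ stage multiplies by $e^{\eta\vartheta}$. By Horner's rule,

$$v(\vartheta)=\delta\vartheta P(e^{\eta\vartheta})+O(\delta^2),$$

uniformly in $\vartheta$. Take $\delta>0$ small and use the compactness of $G$. ∎

The number $v_0$ may be extremely small. The cost of the amplifiers below does not depend on it.

## Appendix C. Proof of Theorem 9

Put $\gamma=\max(\alpha,1/2)$ and $\beta=1/(1-\gamma)\ge2$. Then $\nu_*=2m-1+2\beta$.

### C.1 One slot

**Lemma 16.** Let $0<h\le1/2$ and $A=((1-\gamma)h)^\beta\le h^2/4$. Let $b,G$ be as in Lemma 15. There is a smooth $\psi(x,u)$, compactly supported in $(0,h)\times[-A,A]$ and with $\psi(\cdot,0)\not\equiv0$, such that:

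(i) With $C$ depending only on $\gamma$,

$$|\psi|\le Ch,\quad |\partial_x\psi|\le C,\quad |\psi\,\partial_u\psi|\le C,\quad |\psi(x,u)-\psi(x,u')|\le C|u-u'|^\gamma.$$

(ii) $\psi(h-x,u)=-\psi(x,u)$, and $\psi=0$ for $h/3\le x\le2h/3$.

(iii) For $\vartheta\in G$, the solution of $U'=\vartheta\psi(x,U)$, $U(0)=0$, satisfies $b(\vartheta)(U(h/3)-A/4)\ge A/4$.

*Proof.* Fix $H,L\in C_c^\infty(-A,A)$ as in Lemma 15, and let $J=2D+1$. Fix smooth bumps $\chi_1,\dots,\chi_{J+1}\ge0$ of integral one, with disjoint supports ordered from left to right. The first $J$ are supported in $(0,h/6)$. The last is supported in $(h/6,h/3)$, with $\chi_{J+1}\le C/h$ and $|\chi_{J+1}'|\le C/h^2$. Set

$$\psi(x,u)=\sum_{i=1}^{J+1}\big(\chi_i(x)-\chi_i(h-x)\big)F_i(u).$$

Then (ii) holds, and crossing the support of $\chi_i$ applies $e^{\vartheta F_i}$.

Take $F_1,\dots,F_J$ from Lemma 15. Since $H$, $L$ and the bumps are already fixed, we can choose $\eta$ so small that these terms satisfy (i) with $C=1$. The first term makes $\psi(\cdot,0)\not\equiv0$. We may assume $v_0\le A/2$.

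Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define

$$F_{J+1}(u)=h\,|u|^\gamma\,\zeta(u/v_0)\,\big(1-\zeta(u/A)\big).$$

This field is supported in $[v_0/2,A]$. It satisfies $0\le F_{J+1}\le hu^\gamma$ and $|F_{J+1}'|\le Chu^{\gamma-1}$ there, with $C$ independent of $v_0$. As $\beta\gamma=\beta-1$, its term in $\psi$ obeys

$$|\psi|\le Ch^{\beta-1},\quad|\partial_x\psi|\le Ch^{\beta-2},\quad|\partial_u\psi|\le Cu^{\gamma-1},\quad|\psi\,\partial_u\psi|\le Cu^{2\gamma-1}.$$

These bounds give (i), because $\beta\ge2$ and $\gamma\ge1/2$.

On $[v_0,A/2]$ the field equals $hu^\gamma$, and its flow crosses that interval in time less than $A^{1-\gamma}/((1-\gamma)h)=1$. For $\vartheta\ge1$, the last stage therefore maps $[v_0,\infty)$ into $[A/2,\infty)$. It fixes negative points. This proves (iii). ∎

### C.2 The feature map

Place slots $I=[x_I,x_I+h_I]$ side by side in $[0,1/2]$, starting from $0$, with lengths nondecreasing from left to right. We allow either finitely many slots, or infinitely many that accumulate at $0$ with $h_I/x_I\to0$.

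Give each slot a coordinate $l(I)$ and a function $\psi_I$ from Lemma 16, using every coordinate at least once. With $\mathbf e_l$ the standard basis of $\mathbb R^p$, put

$$\Psi(x,u)=\sum_I\psi_I(x-x_I,u)\,\mathbf e_{l(I)}.$$

Let $\omega\in C_c^\infty(\mathbb R)$ satisfy $\omega(v)=v$ on $[1/2,3/2]$. Let $u_0=1$ if $m=2$ and $u_0=0$ otherwise. Define

$$\phi(y,\dot y,\dots,y^{(m-1)})=\omega(\dot y)\,\Psi\big(y,\ y^{(m-1)}-u_0\big).$$

By (i), $\Psi$ is bounded, Lipschitz in $x$ and $\gamma$-Hölder in $u$. So $\phi$ is bounded and $\alpha$-Hölder, with constants independent of the slots. It is smooth if there are finitely many slots.

**Uniqueness.** Fix $\theta\in\mathbb R^p$. A solution exists by Peano's theorem. As long as $\dot y\in[1/2,3/2]$, we can write $y^{(m-1)}=u_0+U(y)$, where

$$U'=\theta^\top\Psi(x,U),\qquad U(0)=0.$$

Within a slot this equation is smooth. By (ii), its solutions are symmetric about the midpoint of the slot. Hence $U$ takes the same value at all slot endpoints, and by continuity at $0$ that value is zero. So $U$ is uniquely determined, and the support of $\psi_I$ gives $|U|\le h_I^2/4$ on $I$.

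The function $y(t)-t$ has zero initial state, and its derivative of order $m-1$ is $U(y(t))$. Therefore

$$\Big|\frac{d^j}{dt^j}\big(y(t)-t\big)\Big|\le\max_{x\le y(t)}|U(x)|\le\frac1{16},\qquad 0\le j\le m-1. \tag{5}$$

In particular $\dot y$ never leaves $[1/2,3/2]$, and $y$ crosses every slot. Finally, $y$ solves $y^{(m-1)}=u_0+U(y)$ with $U$ Lipschitz, so $y$ is unique.

**Assumption 2.** On a slot with coordinate $l$,

$$U''=\theta_l\,\partial_x\psi_I+\theta_l^2\,\psi_I\,\partial_u\psi_I.$$

Thus $U$ is smooth for $x>0$, with $|U''|\le C(1+\|\theta\|^2)$. If slots accumulate, then $|U'(x)|\le C\|\theta\|h_I=o(x)$ for $x\in I$, so $U''(0)$ exists and is zero. It follows that

$$y^{(m+1)}=U''(y)\dot y^2+U'(y)\ddot y$$

exists everywhere and is bounded by $C(1+\|\theta\|^2)$. It is continuous except possibly at $0$, so it is Riemann integrable.

**Rank.** The matrix $\int\phi\phi^\top dt$ is diagonal, since each slot uses one coordinate. If $\psi_I$ vanished along the solution throughout a slot, then $U$ would be zero there. This contradicts $\psi_I(\cdot,0)\not\equiv0$. So every diagonal entry is positive.

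**Display.** By (5), $|y(t)-t|\le h_I^2/4\le h_I/8$ until $y$ leaves $I$. Hence $y$ is in the middle third of $I$ during the known time interval

$$[x_I+11h_I/24,\ x_I+13h_I/24].$$

Call $K$ slots a *group* if they have a common length $h$, a common coordinate $l$, and the pairs $(b_k,G_k)$ of Lemma 13. By (ii) and (iii), a group displays $\theta_l$ with window $h/12$, threshold $u_0+A/4$ and margin $A/4\asymp h^\beta$. Lemma 14 therefore gives a constant $C_1$ such that

$$nh^{\nu_*}\ge C_1\quad\Longrightarrow\quad\mathbb E|\hat\theta_l-\theta_l|\le2e^{-K/128}. \tag{6}$$

### C.3 Choice of slots

Bounded values of $n$ are absorbed into $C$.

For (a), use one group per coordinate, with $K=\max(K_0,\lfloor c_1n^{1/\nu_*}\rfloor)$ and $h=1/(2pK)$. If $c_1$ is small enough, (6) applies for all large $n$.

For (b), choose numbers $\ell_j\ge1/(4j^2)$ with $\sum_{j\ge1}\ell_j\le1$. Level $j$ consists of one group per coordinate, with

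$$K_j=\lfloor\ell_j2^j\rfloor,\qquad h_j=2^{-j}/(2p).$$

Use the levels $j\ge j_0$, where $j_0$ is large enough that $\lfloor 2^j/(4j^2)\rfloor\ge K_0$ for all of them. Put finer levels further left. The total length is at most $1/2$. Level $j$ starts at distance at least $pK_{j+1}h_{j+1}\ge c/j^2$ from $0$, so $h_I/x_I\to0$.

Given $n$, read the largest level $j(n)$ with $nh_j^{\nu_*}\ge C_1$. Then $2^{j(n)}\asymp n^{1/\nu_*}$, and (6) gives

$$R_n\le C\exp\big(-c\,\ell_{j(n)}n^{1/\nu_*}\big).$$

Since $\ell_{j(n)}\ge c/\log^2n$, this is the first claim.

For the second, note that $j(n)$ does not depend on the $\ell_j$. Choose $n_k\to\infty$ with distinct $j(n_k)$ and $\sum_k\sqrt{a_{n_k}}\le1/2$. Take $\ell_j=1/(4j^2)$, increased by $\sqrt{a_{n_k}}$ when $j=j(n_k)$. Along this subsequence $a_n=o(\ell_{j(n)})$ and $\ell_{j(n)}n^{1/\nu_*}\to\infty$, which proves the claim. ∎

## Appendix D. Proof of Theorem 10

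The variable $u=y^{(m-1)}$ obeys $\dot u=\theta r_2f(u-r_1)$. Let $C_f$ be the Hölder coefficient of $f$.

### D.1 Fields available through dither

Let $\mathcal V$ be the vector space of fields

$$F(u)=\int\kappa(x)f(u+x)\,dx,\qquad\kappa\in C_c^\infty(-1,1).$$

Each field is given with its $\kappa$, and its *cost* is $\int|\kappa|$. These fields are smooth. Their derivatives are bounded, because $F'(u)=-\int\kappa'(x)(f(u+x)-f(u))\,dx$.

**Lemma 17.** Let $F\in\mathcal V$ have cost $\tau>0$. There is a sequence of open-loop inputs on $[0,\tau]$ along which $u(\tau)-e^{\theta F}u(0)\to0$. The convergence is uniform over $\theta\in[1,2]$, over $u(0)$ in a bounded set, and over all solutions.

*Proof.* Let $X$ be the quantile function of the density $|\kappa|/\tau$, extended with period one. For $N\in\mathbb N$, take

$$r_1(t)=-X(Nt/\tau),\qquad r_2(t)=\operatorname{sign}\kappa(X(Nt/\tau)).$$

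For fixed $u$, the average of $r_2f(u-r_1)$ over a period is $F(u)/\tau$. By linear growth, all solutions are bounded and Lipschitz, uniformly in $N$. Each moves by $O(1/N)$ in one period. Freezing $u$ on each period gives

$$u(t)=u(0)+\frac\theta\tau\int_0^tF(u(t'))\,dt'+O(N^{-\alpha}).$$

Since $F$ is Lipschitz, Grönwall's inequality completes the proof. ∎

Let $f_\varepsilon$ be a standard mollification of $f$ at scale $\varepsilon<1/4$. For $|x|\le1/2$, the field $f_\varepsilon(\cdot+x)$ is in $\mathcal V$ with cost one. By (3), some multiple $H$ of such a field has $H(0)=1$. Fix this $H$, and put

$$F_{\varepsilon,x}(u)=f_\varepsilon(u+x)-f_\varepsilon(x)H(u).$$

These fields vanish at $0$ and have uniformly bounded cost. Uniformly in $x$,

$$F_{\varepsilon,x}(u)=f(u+x)-f(x)+O(\varepsilon^\alpha+|u|). \tag{7}$$

Suppose $F_{\varepsilon,x}'(0)=0$ for all $\varepsilon$ and $x$. Then $f_\varepsilon'=H'(0)f_\varepsilon$ is uniformly bounded on $[-1/2,1/2]$, so $f$ is Lipschitz there, contrary to (3). Hence $\mathcal V$ also contains a field $L$ with $L(0)=0$ and $L'(0)=1$. Lemma 15 therefore gives programs in $\mathcal V$ of arbitrarily small total cost.

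### D.2 The amplifier

**Lemma 18.** There are $A_0,C>0$, depending only on $f$ and $\alpha$, with the following property. For $0<v_0<A\le A_0$, some program in $\mathcal V$ of total cost at most $CA^{1-\alpha}$ maps $[v_0,\infty)$ into $[A,\infty)$ and $(-\infty,0]$ into itself, for every $\theta\in[1,2]$.

*Proof.* Fix an integer $B$ with $c_0B^\alpha\ge C_f+1$. For small $\Delta$, apply (3) with $\delta=B\Delta$. Divide the resulting interval into at most $B$ steps of length $\Delta$ and a shorter remainder. The remainder changes $f$ by at most $C_f\Delta^\alpha$. So some $|x|\le1/2$ satisfies

$$|f(x+\Delta)-f(x)|\ge\Delta^\alpha/B.$$

Fix $\rho\in(0,1]$ with $C_f\rho^\alpha\le1/(4B)$. Choose $A_0$ small, let $\Delta\le A_0$, and then choose $\varepsilon$ small. By (7), one of the two fields $\pm F_{\varepsilon,x}$ is at least $\Delta^\alpha/(2B)$ on $[\Delta,(1+\rho)\Delta]$.

Multiply this field by $2B\rho\Delta^{1-\alpha}$ and call the result $F_\Delta$. It vanishes at $0$, has cost at most $C\Delta^{1-\alpha}$, and is at least $\rho\Delta$ on $[\Delta,(1+\rho)\Delta]$. Scalar flows preserve order and have monotone trajectories. So for $\theta\ge1$, the map $e^{\theta F_\Delta}$ sends $[\Delta,\infty)$ into $[(1+\rho)\Delta,\infty)$ and preserves $(-\infty,0]$.

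Put $\Delta_j=A(1+\rho)^{-j}$ and choose $J$ with $\Delta_J\le v_0$. The program $(F_{\Delta_J},\dots,F_{\Delta_1})$ has the required action. Its cost is at most

$$CA^{1-\alpha}\sum_{j\ge1}(1+\rho)^{-j(1-\alpha)}.$$

The series converges because $\alpha<1$. ∎

### D.3 Choice of input

Divide $[0,1]$ into $K\ge K_0$ slots of length $h=1/K$. Put $A=c_2h^{1/(1-\alpha)}$, with $c_2$ so small that $A\le A_0$ and the cost in Lemma 18 is at most $h/6$.

For slot $k$, take a program from Lemma 15 for $(b_k,G_k)$, with cost at most $h/6$ and with $v_0$ decreased below $A$ if necessary. Follow it with the amplifier of Lemma 18. Run this combined program in the first third of the slot and its reverse in the last third. Each field receives a time equal to its cost, and $r_2=0$ at all other times.

If the flows were applied exactly, every slot would start and end at $u=0$. For $\theta\in G_k$, the value on the middle third would be at least $A$ when $b_k(\theta)=1$, and at most $0$ when $b_k(\theta)=-1$.

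There are finitely many stages, and their flows are Lipschitz uniformly in $\theta$. By Lemma 17 and induction on the stages, some open-loop input reproduces all these values to within $A/4$, for every $\theta\in[1,2]$ and every solution. On each middle third $u$ is exactly constant, since $r_2=0$.

The plant therefore displays $\theta$ with window $h/3$, threshold $A/2$ and margin $A/4$. Lemma 14 applies once $nh^\nu$ exceeds a constant. Taking $K=\lfloor c_3n^{1/\nu}\rfloor$ with $c_3$ small gives $R_n\le2e^{-K/128}$ for all large $n$. Smaller $n$ are absorbed into $C$. ∎
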